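# A sharp minimal penalty for cross-validated bandwidth regularisation in high-dimensional kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheung & Lee (2024) select variables in nonparametric regression by minimising a cross-validated loss plus the bandwidth penalty $\lambda_n\sum_d\{1+\log(1+h_d^4)\}^{-1}$. We determine how small $\lambda_n$ can be for the local constant version of their procedure. We assume a Gaussian kernel, squared loss, bounded covariates, a bounded regression function and $N(0,\sigma^2)$ errors. The dimension $D$ exceeds every power of $n$, and $n/\log D$ exceeds every power of $\log n$. For any number of folds, the critical value is $\lambda_n^*\sim4\sigma^2n^{-1}\log D\,\log(n/\log D)$. Above $(1+\eta)\lambda_n^*$, the cross-validated fits satisfy an oracle inequality under every design. Below $(1-\eta)\lambda_n^*$, their average squared error stays bounded away from zero if the inactive covariates are independent noise variables that are fair binary or have a suitable smooth density. For any other nondegenerate law, this happens below $(1/2-\eta)\lambda_n^*$. If the penalty counts the finite bandwidths instead, the critical value is $4\sigma^2n^{-1}\log D$, twice that for least squares.

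**MSC2020 subject classifications:** Primary 62G08.

**Keywords and phrases:** Bandwidth selection, cross validation, high-dimensional, minimal penalty, phase transition, variable selection.

## 1. Introduction

A kernel smoother can discard a covariate by giving it an infinite bandwidth. In fixed dimensions, cross validation does this unaided for independent irrelevant covariates (Hall et al., 2007). White et al. (2017) encourage it by constraining the bandwidths. Cheung & Lee (2024) add a bandwidth penalty of size $\lambda_n$ to the cross-validated loss, and allow the dimension $D$ to grow faster than any power of the sample size $n$. For a fixed number $s$ of active variables, their theory requires $\lambda_n\to0$ and

$$\lambda_n\gg n^{-4/(4+s)},\qquad \log D=o\big(n^{1/(4+s)}\big).\tag{1.1}$$

These are separate restrictions on $\lambda_n$ and $D$. We look for the curve in the $(\lambda_n,D)$ plane at which the method breaks down.

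For least squares the corresponding question has a classical answer. A penalty of about $2\sigma^2n^{-1}\log D$ per variable suffices and cannot in general be lowered (Foster & George, 1994; Birgé & Massart, 2007). Without enough penalty, spurious variables absorb part of the noise, an effect studied by Fan et al. (2012). Minimal penalties have also been found for the training error of linear smoothers (Arlot & Bach, 2009); see Arlot (2019) for a survey.

For cross validation, oracle inequalities are given by van der Vaart et al. (2006) and, for kernel regression, by Conn & Li (2019). They treat the folds one at a time and do not identify a critical constant. Dependence between folds is known to affect the estimated risk of a single algorithm (Austern & Zhou, 2020; Nachum et al., 2026). The lower bounds of Comminges & Dalalyan (2012) and Yang & Tokdar (2015) apply to all methods, and do not locate the penalty needed by a particular one. We know of no previous sharp minimal penalty for cross-validated selection among many covariates.

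In the present paper we find it for the local constant version of Cheung & Lee's procedure, under squared loss, Gaussian errors and superpolynomial dimensions. The smallest penalty that works for all bounded designs is

$$\lambda_n^*\sim\frac{4\sigma^2\log D}{n}\,\log\frac{n}{\log D}.$$

Under the least favourable designs, crossing this value takes the cross-validated fits from an oracle inequality to inconsistency. The constant is 4 rather than 2 because two neighbouring observations each help to predict the other, so a chance agreement between their errors is rewarded twice. The second logarithm appears because many inactive variables, each with a large and lightly penalised bandwidth, can act together.

Section 2 states the problem and Section 3 describes the procedure. Section 4 contains the main results, and Section 5 carries them over to penalised local linear fitting with a lower limit on the bandwidths. Section 6 concludes. Proofs are given in the Appendix.

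## 2. Problem setting

Write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1\{\cdot\}$ for the indicator function, and $\boldsymbol x_{\mathcal A}$ for the subvector of $\boldsymbol x$ indexed by $\mathcal A$. We observe

$$Y_i=m(\boldsymbol X_i)+\sigma\varepsilon_i,\qquad \boldsymbol X_i=(X_i^{(1)},\dots,X_i^{(D)})^\top\in[0,1]^D,\qquad i=1,\dots,n.$$

The indices are partitioned into folds $\mathcal S_1,\dots,\mathcal S_K$ of equal size. The number $K\in[2,n]$ may depend on $n$, so leave-one-out cross validation is included. Put $\kappa_n=n/\log D$.

## 3. Methodology

For $\boldsymbol h\in[1/n,\infty]^D$, the local constant fit with a Gaussian kernel and fold $r$ deleted is

$$\hat m^{-r}(\boldsymbol x;\boldsymbol h)=\frac{\sum_{j\notin\mathcal S_r}w_j(\boldsymbol x)Y_j}{\sum_{j\notin\mathcal S_r}w_j(\boldsymbol x)},\qquad w_j(\boldsymbol x)=\exp\Big\{-\sum_{d=1}^D\frac{(X_j^{(d)}-x_d)^2}{2h_d^2}\Big\}.$$

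Define the cross-validated loss and the average squared error by

$$\mathrm{CV}(\boldsymbol h)=\frac1n\sum_{r=1}^K\sum_{i\in\mathcal S_r}\{Y_i-\hat m^{-r}(\boldsymbol X_i;\boldsymbol h)\}^2,\qquad 
\mathcal E(\boldsymbol h)=\frac1n\sum_{r=1}^K\sum_{i\in\mathcal S_r}\{m(\boldsymbol X_i)-\hat m^{-r}(\boldsymbol X_i;\boldsymbol h)\}^2 .$$

The selected bandwidth vector is any

$$\hat{\boldsymbol h}\in\operatorname*{argmin}_{\boldsymbol h\in[1/n,\infty]^D}\{\mathrm{CV}(\boldsymbol h)+\lambda_nN(\boldsymbol h)\},\qquad N(\boldsymbol h)=\sum_{d=1}^Dg(h_d),\tag{3.1}$$

where $\lambda_n\ge0$. We treat two penalties together:

- the logarithmic penalty $g(h)=\{1+\log(1+h^4)\}^{-1}$;
- the counting penalty $g(h)=\mathbf 1\{h<\infty\}$.

With the first, (3.1) is the procedure called PLCR by Cheung & Lee (2024), apart from the lower limit $1/n$, which ensures that a minimiser exists. The final estimator $\hat m$ is the local constant fit to the whole sample at $\hat{\boldsymbol h}$. Define

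$$\lambda_n^*=\frac{4\sigma^2\log D}{n\,g(\kappa_n^{1/4})}.\tag{3.2}$$

This is asymptotic to $4\sigma^2n^{-1}\log D\log\kappa_n$ for the logarithmic penalty, and equals $4\sigma^2n^{-1}\log D$ for the counting penalty.

## 4. Theory

We use the following assumptions.

**(A1)** The $\varepsilon_i$ are independent $N(0,1)$ variables, independent of the design, and $|m|\le M$. The constants $M$ and $\sigma>0$ are fixed.

**(A2)** The $\boldsymbol X_i$ are independent copies of $\boldsymbol X$, and $m(\boldsymbol x)=m_{\mathcal A}(\boldsymbol x_{\mathcal A})$ for a fixed set $\mathcal A$ of size $s\ge1$. The function $m_{\mathcal A}$ and the density $f$ of $\boldsymbol X_{\mathcal A}$ are fixed and continuous on $[0,1]^s$. The other coordinates are independent of $\boldsymbol X_{\mathcal A}$ and of each other, with a fixed nondegenerate law $F$ on $[0,1]$.

**(B1)** $\log D/\log n\to\infty$ and $\log\kappa_n/\log\log n\to\infty$.

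Condition (B1) covers $\log D=n^a$ for every $a\in(0,1)$, and implies $\lambda_n^*\to0$.

Theorem 1 does not use (A2). The design may be deterministic, or random with any joint law. Let

$$\rho_n=\min_{\boldsymbol h}\{\mathbb E\,\mathcal E(\boldsymbol h)+\lambda_nN(\boldsymbol h)\}+n^{-1}\log n .$$

**Theorem 1.** *Assume (A1), (B1) and $\liminf\lambda_n/\lambda_n^*>1$. Then*
$$\mathcal E(\hat{\boldsymbol h})+\lambda_nN(\hat{\boldsymbol h})=O_p(\rho_n).$$

For the converse, let $\mu_4\ge1$ be the standardised fourth moment of $F$, and define

$$\chi=\frac{\mu_4-1}4,\qquad\theta(F)=\frac12\sup_{0<z<1}(1+z^\chi)(1-z)\in[1/2,1].$$

**Theorem 2.** *Assume (A1), (A2), (B1) and $\limsup\lambda_n/\lambda_n^*<\theta(F)$. Then there is a constant $\delta>0$ such that, with probability tending to one,*

*(i) $\mathrm{CV}(\hat{\boldsymbol h})+\lambda_nN(\hat{\boldsymbol h})\le\sigma^2-\delta$;*

*(ii) $\mathcal E(\hat{\boldsymbol h})\ge\delta$;*

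*(iii) $N(\hat{\boldsymbol h})\ge\delta/\lambda_n^*$.*

For fair binary inactive covariates, $\chi=0$ and $\theta(F)=1$, so the two theorems meet exactly. If $F$ is an equal mixture of two narrow smooth bumps, $\theta(F)$ is arbitrarily close to 1. The constant 4 in Theorem 1 therefore cannot be lowered even for designs with a smooth density. For uniform inactive covariates, $\theta(F)>0.73$, so the required constant still exceeds 2.9.

The next theorem concerns prediction at a new design point $\boldsymbol X$. Let $\mathcal R(\tilde m)=\mathbb E_{\boldsymbol X}\min[1,\{\tilde m(\boldsymbol X)-m(\boldsymbol X)\}^2]$.

**Theorem 3.** *Suppose that the $\boldsymbol X_i$ are independent copies of $\boldsymbol X$, that $K$ is fixed, and that $\log D\le n^{1-a}$ for some $a>0$.*

*(i) Under the conditions of Theorem 1, $\mathcal R(\hat m)=O_p(\rho_n)$.*

*(ii) Under the conditions of Theorem 2, if also $\liminf\lambda_n/\lambda_n^*>0$, then $\max_r\mathcal R(\hat m^{-r}(\cdot\,;\hat{\boldsymbol h}))$ exceeds a positive constant with probability tending to one.*

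**Remark 1.** Suppose that $\boldsymbol X_{\mathcal A}$ has a positive, continuously differentiable density on the cube, and that $m_{\mathcal A}$ is twice continuously differentiable and constant near the boundary. The usual bias–variance calculation then gives $\rho_n=O(n^{-4/(4+s)}+\lambda_n)$ in Theorem 1. With $\lambda_n=(1+\eta)\lambda_n^*$, the oracle rate is attained up to $\log D\asymp n^{s/(4+s)}/\log n$. For $s\ge2$ this is well beyond (1.1). The minimax risk contains a term of order $n^{-1}\log D$ (Yang & Tokdar, 2015), so no method attains the oracle rate uniformly once $\log D\gg n^{s/(4+s)}$.

**Remark 2.** For $s\ge2$, (1.1) implies $\lambda_n\gg\lambda_n^*$. For $s=1$ it does not. The choices $\log D=n^{1/5}(\log n)^{-1/2}$ and $\lambda_n=n^{-4/5}(\log n)^{1/4}$ satisfy (1.1), yet Theorem 2 applies to the local constant procedure with the logarithmic penalty.

## 5. Local linear regression

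Under squared loss and Bridge exponent 2, the main procedure of Cheung & Lee (2024) replaces $\hat m^{-r}(\boldsymbol x;\boldsymbol h)$ by the intercept of the minimiser of

$$\frac{\sum_{j\notin\mathcal S_r}w_j(\boldsymbol x)\{Y_j-\beta_0-\boldsymbol\beta^\top(\boldsymbol X_j-\boldsymbol x)\}^2}{\sum_{j\notin\mathcal S_r}w_j(\boldsymbol x)}+\sum_{d=1}^DnDe^{-c/h_d}\beta_d^2,\tag{5.1}$$

where $c>0$ is fixed. We consider bandwidths of at least $c/\log D$. This range includes the oracle order $n^{-1/(4+s)}$ as soon as $\log D\gtrsim n^{1/(4+s)}$, which is where (1.1) stops.

**Corollary 1.** *Compute $\mathrm{CV}$ and $\mathcal E$ from (5.1), and minimise (3.1) over $[c/\log D,\infty]^D$. Then Theorem 1 holds, with $\rho_n$ defined from the local constant fits over this set. Theorem 2 holds if, in addition, $F$ has a continuous density on $[0,1]$ and $\log D\ge n^a$ for some $a>0$.*

## 6. Conclusion

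Under squared loss and Gaussian errors, the single curve (3.2) determines the penalty needed to protect cross-validated local constant regression against all bounded designs. It does not depend on the number of folds.

Several questions remain. For a given law $F$ with $\chi>0$, we locate the critical value only between $\theta(F)\lambda_n^*$ and $\lambda_n^*$. Theorem 1 bounds the error and the size $N(\hat{\boldsymbol h})$, but does not assert exact recovery of $\mathcal A$. The lower bounds concern the fold-deleted fits, not the refitted $\hat m$. Other convex losses, and local linear fits with smaller bandwidths, would need a substitute for Lemma 1 below.

## Appendix A: Proofs

### A.1. Preliminary lemmas

We write $C$ for constants that do not depend on $n$ and may change from line to line. Parametrise the bandwidths by $u_d=h_d^{-2}\in[0,n^2]$. Let $S=S(\boldsymbol u)$ be the $n\times n$ matrix mapping $\boldsymbol Y$ to the cross-validated predictions, and put $\boldsymbol\Delta=S\boldsymbol Y-(m(\boldsymbol X_i))_{i\le n}$. Then

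$$n\mathcal E(\boldsymbol h)=\|\boldsymbol\Delta\|^2,\qquad n\mathrm{CV}(\boldsymbol h)=\sigma^2\|\boldsymbol\varepsilon\|^2-\big(2\sigma\boldsymbol\varepsilon^\top\boldsymbol\Delta-\|\boldsymbol\Delta\|^2\big).\tag{S.1}$$

We call the term in parentheses the *gain*. Lemma 1 bounds the gain for one bandwidth vector, and Lemma 2 bounds it uniformly. Lemma 3 shows that a search among $D$ noise variables can imitate certain laws of small relative entropy. Lemma 4 constructs such a law with a large gain.

**Lemma 1.** *Assume (A1). For any $\boldsymbol u$ and $a\in(0,1]$, conditionally on the design,*
$$\mathbb E\exp\Big\{\frac a{4\sigma^2}\big(2\sigma\boldsymbol\varepsilon^\top\boldsymbol\Delta-a\|\boldsymbol\Delta\|^2\big)\Big\}\le1 .$$

*Proof.* Write $a\boldsymbol\Delta/\sigma=\boldsymbol b+aS\boldsymbol\varepsilon$, where $\boldsymbol b$ depends only on the design, and let $V=I-aS$. The exponent equals $(\|\boldsymbol\varepsilon\|^2-\|V\boldsymbol\varepsilon-\boldsymbol b\|^2)/4$. Completing the square shows that the expectation is

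$$(2\pi)^{-n/2}\int e^{-\|\boldsymbol z\|^2/4-\|V\boldsymbol z-\boldsymbol b\|^2/4}\,d\boldsymbol z\le\det\{(I+V^\top V)/2\}^{-1/2}.$$

The matrix $S$ is obtained by normalising the rows of a symmetric nonnegative matrix with zero diagonal. Hence $aS$ has real eigenvalues $t_i\in[-1,1]$, with

$$\sum_it_i=a\operatorname{tr}S=0,\qquad\sum_it_i^3=a^3\operatorname{tr}S^3\ge0 .$$

An orthogonal change of basis makes $V$ triangular with diagonal entries $1-t_i$. By the Cauchy–Binet formula, $\det(I+V^\top V)$ is the sum of the squares of all minors of $V$, including the empty one. Keeping only the principal minors gives

$$\det\{(I+V^\top V)/2\}\ge\prod_i\frac{1+(1-t_i)^2}2=\prod_i(1-t_i+t_i^2/2).$$

The function $\log(1-t+t^2/2)+t-t^3/6$ vanishes at 0 and has derivative $t^3(1-t/2)/(2-2t+t^2)$. It is therefore nonnegative on $[-1,1]$. The logarithm of the product is thus at least $-\sum_it_i+\sum_it_i^3/6\ge0$. ∎

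**Lemma 2.** *Assume (A1) and (B1), and fix $\eta\in(0,1/10)$. With probability tending to one, every $\boldsymbol h$ with $N(\boldsymbol h)\le n$ satisfies*
$$2\sigma\boldsymbol\varepsilon^\top\boldsymbol\Delta-(1-\eta)\|\boldsymbol\Delta\|^2\le(1+6\eta)\,n\lambda_n^*N(\boldsymbol h)+C\log n .$$

*Proof.* We condition on the design; none of the bounds depends on it. If all log-weights of a weighted average change by at most $t$, the normalised weights change by at most $2t$ in $\ell_1$ norm. This follows by differentiating along the segment joining the two vectors of log-weights.

Let $\mathcal U_q$ be the set of vectors in $(n^{-6}\mathbb Z\cap[0,n^2])^D$ with at most $q$ nonzero coordinates. Then $|\mathcal U_q|\le(2Dn^8)^q$. Put $y_n=M+2\sigma\sqrt{\log n}$ and

$$x_q=q\log(2Dn^8)+(q+1)\log n=\{1+o(1)\}q\log D+\log n .$$

Let $\omega(\boldsymbol u,\boldsymbol u')$ be the largest $\ell_1$ norm of a row of $S(\boldsymbol u)-S(\boldsymbol u')$. With probability tending to one, $\max_i|\varepsilon_i|\le2\sqrt{\log n}$ and, for all $q\ge0$ and $\boldsymbol u,\boldsymbol u'\in\mathcal U_q$,

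$$2\sigma\boldsymbol\varepsilon^\top\boldsymbol\Delta(\boldsymbol u)-(1-2\eta)\|\boldsymbol\Delta(\boldsymbol u)\|^2\le\frac{4\sigma^2x_q}{1-2\eta},\tag{S.2}$$

$$|\boldsymbol\varepsilon^\top\{\boldsymbol\Delta(\boldsymbol u)-\boldsymbol\Delta(\boldsymbol u')\}|\le C\omega(\boldsymbol u,\boldsymbol u')\,y_n\sqrt{nx_q}.\tag{S.3}$$

Indeed, (S.2) follows from Lemma 1 and a union bound. For (S.3), truncate each $Y_j$ at $\pm y_n$, and split $\sum_{i,j}\varepsilon_i\{S(\boldsymbol u)-S(\boldsymbol u')\}_{ij}Y_j$ into the parts $j<i$ and $j>i$. Each part is a martingale, in increasing or decreasing order of $i$, with conditionally Gaussian increments of variance at most $\omega^2y_n^2$. A union bound over pairs gives (S.3).

Now fix $\boldsymbol h$ with $N=N(\boldsymbol h)\le n$, and round $\boldsymbol u$ down to a grid vector $\bar{\boldsymbol u}$. Coordinate $d$ changes by at most $\min(u_d,n^{-6})\le Cn^{-6}g(h_d)\log n$. The log-weights therefore change by at most $n^{-4}$, and the left side of the asserted inequality changes by $o(1)$. The number $q$ of nonzero coordinates of $\bar{\boldsymbol u}$ is at most $N/g(n^3)$. For the counting penalty $q\le N$, and (S.2) finishes the proof.

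For the logarithmic penalty we have only $q\le CN\log n$. We thin the large bandwidths by Maurey's random selection argument (Pisier, 1981). Put $H=\kappa_n^{(1+\eta)/4}$ and $p=\lceil\log n\rceil$. Keep the coordinates with $h_d\le H$, of which there are at most $N/g(H)$. Independently replace each other nonzero $\bar u_d$ by $p\bar u_d$ with probability $1/p$, and by zero otherwise.

Each of the at most $n^2$ log-weights changes by a sum of at most $q$ independent centred terms bounded by $pH^{-2}$. By the inequalities of Hoeffding and Markov, some outcome $\boldsymbol u'$ belongs to $\mathcal U_{q'}$, where $q'\le q$ and

$$q'\le\frac N{g(H)}+\frac{2q}p\le\frac{(1+2\eta)N}{g(\kappa_n^{1/4})},\qquad\omega(\bar{\boldsymbol u},\boldsymbol u')^2\le Cq(\log n)^3\kappa_n^{-1-\eta}.$$

It follows that

$$\|\boldsymbol\Delta(\bar{\boldsymbol u})-\boldsymbol\Delta(\boldsymbol u')\|^2\le n\omega^2y_n^2\le Cq\log D\,(\log n)^4\kappa_n^{-\eta}.$$

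The right side of (S.3) for this pair is at most $Cq\log D\,(\log n)^2\kappa_n^{-\eta/2}$. By (B1), both quantities are $o(N\log D)$, uniformly in $\boldsymbol h$. Finally,

$$(1-2\eta)\|\boldsymbol\Delta(\boldsymbol u')\|^2\le(1-\eta)\|\boldsymbol\Delta(\bar{\boldsymbol u})\|^2+C\|\boldsymbol\Delta(\bar{\boldsymbol u})-\boldsymbol\Delta(\boldsymbol u')\|^2 .$$

Applying (S.2) to $\boldsymbol u'\in\mathcal U_{q'}$ proves the lemma, since $(1+2\eta)/(1-2\eta)\le1+5\eta$. ∎

Let $P_0$ be the law of an $n\times k$ matrix $Z$ with independent entries drawn from $F$. Call a law $Q$ *admissible with constant $C_1$* if $dQ/dP_0=\prod_BR_B$, where $B$ runs over disjoint sets of rows and each factor satisfies the following:

- $R_B$ depends only on the rows in $B$, and has $P_0$-mean one;
- $R_B$ is invariant under permutations of the columns;
- $|\log R_B|\le C_1$.

The next lemma adapts the multivariate covering lemma of information theory (El Gamal & Kim, 2011) to a growing number of columns. We write $\mathrm{KL}$ for relative entropy.

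**Lemma 3.** *Assume (B1), and fix $C_1$ and $\eta\in(0,1)$. Let $k\le n$, and let $Q$ be admissible with constant $C_1$ and $\mathrm{KL}(Q\|P_0)\le(1-\eta)k\log D$. For any measurable set $E$, an $n\times(D-s)$ matrix with independent entries from $F$ has $k$ distinct columns forming an element of $E$ with probability at least $Q(E)^2-o(1)$. The error is uniform in $k$, $Q$ and $E$.*

*Proof.* Write $R=dQ/dP_0$. For $J\subset\{1,\dots,k\}$, the columns in $J$ have marginal density $R_J=\prod_BR_{B,J}$, where $R_{B,J}=\mathbb E_{P_0}(R_B\mid Z_J)$.

By symmetry, $\mathbb E_Q\log R_J$ depends only on $|J|$. Its successive increments are conditional relative entropies of one column, and these do not decrease under further conditioning. This gives Han's (1978) inequality

$$\mathbb E_Q\log R_J\le\frac{|J|}k\mathrm{KL}(Q\|P_0)\le(1-\eta)|J|\log D .$$

For $t>0$ and $0<z\le e^{C_1}$, comparison of second derivatives gives

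$$z^{1+t}-1-(1+t)(z-1)\le t(1+t)e^{C_1t}(z\log z-z+1).$$

Apply this to each $R_{B,J}$, take $P_0$-expectations and multiply. We obtain

$$\log\mathbb E_QR_J^t\le t(1+t)e^{C_1t}(1-\eta)|J|\log D .$$

For a small fixed $t$, Markov's inequality yields $Q(R_J>D^{(1-\eta/2)|J|})\le D^{-c_1|J|}$ with $c_1>0$. Let $E'$ be the subset of $E$ on which $R_J\le D^{(1-\eta/2)|J|}$ for every $J$. Then

$$Q(E\setminus E')\le(1+D^{-c_1})^k-1=o(1).$$

Divide the available columns into $k$ groups of size $D'=\lfloor(D-s)/k\rfloor$. Let $\Sigma$ be the average of $R\mathbf 1_{E'}$ over all choices of one column from each group, so that $\mathbb E\Sigma=Q(E')$. Two choices that agree exactly on $J$ contribute

$$\mathbb E_{P_0}\{\mathbb E_{P_0}(R\mathbf 1_{E'}\mid Z_J)^2\}\le D^{(1-\eta/2)|J|}$$

to the second moment. The proportion of such pairs is at most $D'^{-|J|}$. Hence $\mathbb E\Sigma^2\le(1+D^{1-\eta/2}/D')^k=1+o(1)$. The lemma follows from $\mathbb P(\Sigma>0)\ge(\mathbb E\Sigma)^2/\mathbb E\Sigma^2$. ∎

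Under (A2), let $\boldsymbol U_i=(\boldsymbol X_i)_{\mathcal A}$ and let $v_F$ be the variance of $F$. Since the observations are exchangeable, we may take the partition into folds to be uniformly random. Let $\mathscr W$ consist of this partition and the pairs $(\boldsymbol U_i,\varepsilon_i)$.

**Lemma 4.** *Assume (A1) and (A2) with $\sigma=1$, and let $0<\theta'<\theta(F)$. There are positive constants $L,\tau,\iota,C_1$ with the following property. For any sequence $k\to\infty$, there is a conditional law $Q$ of $Z$ given $\mathscr W$, admissible with constant $C_1$, such that*

$$\mathrm{KL}(Q\|P_0)\le\iota n\qquad\text{and}\qquad2\boldsymbol\varepsilon^\top\boldsymbol\Delta-\|\boldsymbol\Delta\|^2\ge4\theta'\iota n$$

*with probability tending to one under the joint law of $(\mathscr W,Z)$. Here $\boldsymbol\Delta$ uses the bandwidth $h=\{L/(n-n/K)\}^{1/s}$ for the active variables, the bandwidth $h_Z=(v_F\sqrt k/\tau)^{1/2}$ for the columns of $Z$, and no other variables.*

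*Proof.* Put

$$\xi=(1+e^{\chi\tau^2})(e^{\tau^2}-1),\qquad\zeta=e^{(1+\chi)\tau^2}.$$

Then $2\xi/\zeta=2(1+z^\chi)(1-z)$ with $z=e^{-\tau^2}$. Fix $\tau$ so that $2\xi/\zeta>4\theta'$. We shall choose a large truncation level $T$, then a large $L$, and then let $n\to\infty$. The choices will not depend on $K$. By passing to subsequences, we may assume that $K$ is constant or tends to infinity.

*Step 1: the weights.* Let $\tilde Z_{id}$ be the standardised entries of $Z$, and define

$$G_{ij}=k^{-1/2}\sum_{d=1}^k\big(\tilde Z_{id}\tilde Z_{jd}-\mathbf 1\{i=j\}\big),\qquad a_j=e^{-\tau G_{jj}/2-\chi\tau^2/2},\qquad W_{ij}=e^{\tau G_{ij}-\tau^2/2}.$$

Let $\phi$ be the standard normal density on $\mathbb R^s$. Set $\phi_{ij}=\phi((\boldsymbol U_i-\boldsymbol U_j)/h)$ if $i$ and $j$ are in different folds, and $\phi_{ij}=0$ otherwise. Expanding $(Z_{id}-Z_{jd})^2$ shows that row $i$ of $S$ is proportional to $(\phi_{ij}a_jW_{ij})_j$.

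Under $P_0$, on any fixed number of rows, the $G_{ij}$ with $i\le j$ converge in law to independent centred normal variables. Their variances are 1 off the diagonal and $4\chi$ on it. In this Gaussian limit,

$$\mathbb Ea_j=\mathbb EW_{ij}=1,\qquad\mathbb Ea_j^2=e^{\chi\tau^2},\qquad\mathbb EW_{ij}^2=e^{\tau^2}.$$

*Step 2: the law $Q$.* Write $[z]$ for the truncation of $z$ at $\pm T$, where $T$ is such that $\{f=1/T\}$ is a null set. Let $\psi_{ij}$ be $[W_{ij}]$ minus its mean in the Gaussian limit.

Partition $\mathbb R^s$ into cubes of side $Th$. Call a cube $B$ *used* if its centre $\boldsymbol x_B$ has $f(\boldsymbol x_B)>1/T$ and it contains at most $4LT^s\sup f$ of the $\boldsymbol U_i$. For a used cube, define

$$t_{ij}=\frac\zeta\xi\,\frac{\phi_{ij}[\varepsilon_i][\varepsilon_j]([a_i]+[a_j])}{Lf(\boldsymbol x_B)},\qquad R_B\propto\prod_{i<j:\ \boldsymbol U_i,\boldsymbol U_j\in B}(1+t_{ij}\psi_{ij}),$$

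with $R_B$ normalised to have $P_0$-mean one given $\mathscr W$. Since $|t_{ij}\psi_{ij}|\le C_T/L$, these factors define an admissible law $Q$ for large $L$, with $C_1$ depending on $L$ and $T$.

In the Gaussian limit, the $\psi_{ij}$ are independent and centred given $\mathscr W$ and the diagonal of $G$. The normalising constants therefore tend to one. This convergence, and that of $\mathbb E_{P_0}R_B\log R_B$, is uniform in $\mathscr W$. Indeed, the product involves boundedly many rows, is bounded and continuous in $G$, and is uniformly Lipschitz in the bounded coefficients supplied by $\mathscr W$.

*Step 3: a law of large numbers.* Let $\gamma_i=2\varepsilon_i\Delta_i-\Delta_i^2$. We use a local limit argument of the kind in Penrose & Yukich (2003).

Rescale the sample around $\boldsymbol U_1=\boldsymbol x$ by $1/h$. The points from other folds converge to a Poisson process of intensity $Lf(\boldsymbol x)$. Those from the same fold converge to an independent Poisson process of no greater intensity, and the offset of the grid of cubes becomes uniform.

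First restrict the sums defining $\Delta_1$ to rescaled distance at most $r$. Only boundedly many factors $R_B$ are then involved. By Steps 1 and 2 and continuity of $m_{\mathcal A}$, the restricted $\gamma_1$ converges in law to its counterpart in the Poisson–Gaussian model, reweighted by those factors.

The omitted parts of the numerator and denominator have mean absolute value at most $C\int_{\|\boldsymbol z\|>r}\phi$. To see this, note that $a_jW_{1j}$ involves rows from at most two cubes. Its $Q$-mean is therefore at most $e^{2C_1}$ times its $P_0$-mean, which is bounded by Hoeffding's lemma. The limiting denominator is positive almost surely, so we may let $r\to\infty$.

The same argument applies jointly to $(\gamma_1,\gamma_2)$. The two neighbourhoods involve disjoint cubes with probability tending to one, so the limits are independent.

Given $Z$, the $\boldsymbol U_i$ and the folds, the density of each $\varepsilon_j$ is at most $e^{2C_1}$ times the standard normal density. Since the rows of $S$ sum to one, Jensen's inequality shows that every moment of $\gamma_1$ is bounded in $n$. Exchangeability now gives

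$$n^{-1}\sum_i\gamma_i\to\bar\gamma\quad\text{in }L_2,\tag{S.4}$$

where $\bar\gamma$ is the mean of the limit of $\gamma_1$.

*Step 4: the gain.* Put

$$\nu(\boldsymbol x)=\frac{\int\phi^2}{Lf(\boldsymbol x)},\qquad\bar\nu=\int_{f>0}\nu f=\frac{\operatorname{vol}\{f>0\}\int\phi^2}L .$$

In this step, expectations are taken in the Poisson–Gaussian model at $\boldsymbol x$, without reweighting. Write $\Delta_1=A/A_0$, where

$$A=\sum_j\frac{\phi_{1j}a_jW_{1j}\varepsilon_j}{Lf(\boldsymbol x)},\qquad A_0=\sum_j\frac{\phi_{1j}a_jW_{1j}}{Lf(\boldsymbol x)} .$$

For $\nu=\nu(\boldsymbol x)\le1$, Rosenthal's inequality shows that $A$ and $A_0-1$ are $O(\nu^{1/2})$ in every $L_p$. So is $\Delta_1$. Indeed, $|\Delta_1|\le2|A|$ when $A_0\ge1/2$, the complementary event has probability $O(\nu^p)$ for every $p$, and given the weights $\Delta_1$ is centred normal with variance at most one. Thus $\Delta_1-A=\Delta_1(1-A_0)$ is $O(\nu)$ in every $L_p$, and

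$$\mathbb E\gamma_1=-\mathbb E\Delta_1^2=-\zeta\nu+O(\nu^{3/2}).\tag{S.5}$$

Also $\mathbb E\Delta_1^2\le C\nu$ for all values of $\nu$.

We now add the effect of reweighting. Factors belonging to pairs that do not contain the index 1 have conditional mean one, and integrate out. What remains is $\prod_j(1+t_{1j}\psi_{1j})$ over the cube containing $\boldsymbol U_1$, if that cube is used. When $f(\boldsymbol x)>1/T$, it is used except with probability exponentially small in $L$.

The product has $O(L)$ factors, each $1+O(1/L)$. It therefore equals $1+\Psi+O(\Psi^2+1/L)$, where $\Psi=\sum_jt_{1j}\psi_{1j}$ is $O(L^{-1/2})$ in every $L_p$. Hence reweighting adds $2\mathbb E(\varepsilon_1A\Psi)+O(L^{-3/2})$ to (S.5). Only terms with the same $j$ in $A$ and $\Psi$ contribute, so

$$\mathbb E(\varepsilon_1A\Psi)=\nu\,\frac\zeta\xi\,\vartheta_T\,\{\mathbb E(\varepsilon_1[\varepsilon_1])\}^2\;\mathbb E\{a_2([a_1]+[a_2])\}\;\mathbb E(W_{12}\psi_{12}).$$

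Here $\vartheta_T$ is the expected fraction of the mass of $\phi^2$ that lies in the cube. As $T\to\infty$, we have $\vartheta_T\to1$, and the right side divided by $\nu$ tends to $\zeta$. Moreover $\operatorname{vol}\{f>1/T\}\to\operatorname{vol}\{f>0\}$. Integrating against $f$, with dominated convergence for (S.5), gives

$$\lim_{T\to\infty}\lim_{L\to\infty}\bar\gamma/\bar\nu=2\zeta-\zeta=\zeta .\tag{S.6}$$

The number of folds enters this calculation only through the probability that a cube is overfull. The convergence is therefore uniform in $K$.

*Step 5: the relative entropy.* In the Gaussian limit, $\mathbb E\psi_{ij}^2\le e^{\tau^2}-1$ and $\mathbb E([a_i]+[a_j])^2\le2(1+e^{\chi\tau^2})$. Using conditional independence and $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$, we get, uniformly over used cubes,

$$\mathbb E_{P_0}R_B\log R_B\le\Big(1+\frac{C_T}L\Big)\frac{\zeta^2}{2\xi}\sum_{i\ne j:\ \boldsymbol U_i,\boldsymbol U_j\in B}\frac{\phi_{ij}^2\varepsilon_i^2\varepsilon_j^2}{\{Lf(\boldsymbol x_B)\}^2}+o(1).$$

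There are $O(n)$ cubes. Summing, and applying the argument of Step 3 to the sum over $j$, gives

$$n^{-1}\mathrm{KL}(Q\|P_0)\le(1+C_T/L)\,\bar\nu\,\zeta^2/(2\xi)+o_p(1).\tag{S.7}$$

By (S.6), the ratio of $\bar\gamma$ to the constant in (S.7) can be made arbitrarily close to $2\xi/\zeta>4\theta'$. Take $\iota$ slightly larger than that constant. The lemma follows from (S.4) and (S.7). ∎

### A.2. Proof of Theorem 1

Comparing $\hat{\boldsymbol h}$ with $(\infty,\dots,\infty)$ gives $\lambda_nN(\hat{\boldsymbol h})\le4\max_iY_i^2$. Since $n\lambda_n/\log n\to\infty$, we have $N(\hat{\boldsymbol h})\le n$ with probability tending to one.

Choose $\eta$ so that $(1+6\eta)\lambda_n^*\le(1-\eta)\lambda_n$ for large $n$. Let $\boldsymbol h^\circ$ attain the minimum in $\rho_n$, with error vector $\boldsymbol\Delta^\circ$. By (3.1), (S.1) and Lemma 2, with probability tending to one,

$$\eta\{\mathcal E(\hat{\boldsymbol h})+\lambda_nN(\hat{\boldsymbol h})\}\le\mathcal E(\boldsymbol h^\circ)+\lambda_nN(\boldsymbol h^\circ)-2\sigma n^{-1}\boldsymbol\varepsilon^\top\boldsymbol\Delta^\circ+Cn^{-1}\log n .$$

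Given the design, write $\boldsymbol\Delta^\circ=\boldsymbol b+\sigma S\boldsymbol\varepsilon$. Since $\operatorname{tr}S=0$, the conditional second moment of $\boldsymbol\varepsilon^\top\boldsymbol\Delta^\circ$ is $\|\boldsymbol b\|^2+\sigma^2\operatorname{tr}(S^\top S+S^2)$. This is at most twice the conditional mean of $\|\boldsymbol\Delta^\circ\|^2$. Hence $n^{-1}\boldsymbol\varepsilon^\top\boldsymbol\Delta^\circ=O_p\{(\rho_n/n)^{1/2}\}=O_p(\rho_n)$. Markov's inequality for $\mathcal E(\boldsymbol h^\circ)$ completes the proof. ∎

### A.3. Proof of Theorem 2

By scaling, take $\sigma=1$. Choose $\theta'<\theta(F)$ and $\eta>0$ with $\limsup\lambda_n/\lambda_n^*<(1-\eta)\theta'$. Take the constants of Lemma 4, and let $k=\lceil\iota\kappa_n/(1-\eta)\rceil$. Then $k\to\infty$ and $k\le n$ for large $n$.

Given $\mathscr W$, let $E$ be the set of matrices $Z$ whose gain is at least $4\theta'\iota n$. By Lemma 4, $Q(E)\to1$ in probability, and $\mathrm{KL}(Q\|P_0)\le(1-\eta)k\log D$ with probability tending to one. The actual inactive covariates are independent of $\mathscr W$. Lemma 3, applied conditionally, shows that with probability tending to one some $k$ of them form an element of $E$.

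Let $\boldsymbol h^\dagger$ give these variables the bandwidth $h_Z$, the active variables the bandwidth $h$, and all others an infinite bandwidth. Since $h_Z^4\asymp\kappa_n$, we have $g(h_Z)/g(\kappa_n^{1/4})\to1$. Therefore

$$\lambda_nN(\boldsymbol h^\dagger)\le\lambda_n\{s+kg(h_Z)\}=\frac{\lambda_n}{\lambda_n^*}\,\frac{4\iota}{1-\eta}+o(1),$$

which stays below $4\theta'\iota$ by a positive constant. Part (i) now follows from (3.1), (S.1) and $n^{-1}\|\boldsymbol\varepsilon\|^2\to1$.

Part (ii) follows from the triangle inequality $\mathcal E(\hat{\boldsymbol h})^{1/2}\ge n^{-1/2}\|\boldsymbol\varepsilon\|-\mathrm{CV}(\hat{\boldsymbol h})^{1/2}$, after reducing $\delta$.

By (i), the gain at $\hat{\boldsymbol h}$ is at least a positive multiple of $n$. If $N(\hat{\boldsymbol h})\le n$, Lemma 2 gives (iii). Otherwise (iii) holds because $n\lambda_n^*\to\infty$. ∎

### A.4. Proof of Theorem 3

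Let $\mathcal R_r(\boldsymbol h)=\mathcal R(\hat m^{-r}(\cdot\,;\boldsymbol h))$, and let $\hat{\mathcal R}_r(\boldsymbol h)$ be the average of $\min(1,\Delta_i^2)$ over $\mathcal S_r$. Given the other folds, this is an average of $n_0=n/K$ independent variables in $[0,1]$ with mean $\mathcal R_r$. Hence, for every real $t$,

$$\mathbb E\exp\big[n_0\{t\hat{\mathcal R}_r-(e^t-1)\mathcal R_r\}\big]\le1 .$$

Take a union bound over the grids $\mathcal U_q$, and round as in Lemma 2. Rounding changes the fits by $o(1/n)$ uniformly on $[0,1]^D$. Since $\log\kappa_n\asymp\log n$, the rounded vector has $q\le CN(\boldsymbol h)/g(\kappa_n^{1/4})$. For each fixed $t$, with probability tending to one, we obtain

$$t\hat{\mathcal R}_r(\boldsymbol h)\le(e^t-1)\mathcal R_r(\boldsymbol h)+C\{\lambda_n^*N(\boldsymbol h)+n^{-1}\log n\}\tag{S.8}$$

for all $r$ and all $\boldsymbol h$ with $N(\boldsymbol h)\le n$. The constant $C$ does not depend on $t$.

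For (i), take $t=-1$ and use Theorem 1 to get $\mathcal R_r(\hat{\boldsymbol h})=O_p(\rho_n)$. At each point, $\hat m$ is a convex combination of the $\hat m^{-r}$. Thus $\mathcal R(\hat m)\le\sum_r\mathcal R_r(\hat{\boldsymbol h})$.

For (ii), Theorem 2(i) gives $\lambda_n^*N(\hat{\boldsymbol h})\le C$, and in particular $N(\hat{\boldsymbol h})\le n$. Also

$$2\sigma\varepsilon_i\Delta_i-\Delta_i^2\le C(1+\varepsilon_i^2)\min(1,|\Delta_i|).$$

The gain is at least a positive multiple of $n$, so the Cauchy–Schwarz inequality bounds $\max_r\hat{\mathcal R}_r(\hat{\boldsymbol h})$ below by a positive constant. A sufficiently large fixed $t$ in (S.8) gives the result. ∎

### A.5. Proof of Corollary 1

Write $c_d=nDe^{-c/h_d}$. On the restricted set, $c_d\ge n$ for all $d$, and $c_d\ge nDe^{-c}$ when $h_d\ge1$. Work on the event $\max_i|Y_i|\le y_n$.

The minimum of (5.1) is at most $y_n^2$, so the normal equations give $|\hat\beta_d|\le y_n/c_d$. The intercept therefore differs from the local constant fit by at most

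$$\sum_d|\hat\beta_d|\le Cy_n\{1+N(\boldsymbol h)\}/n .$$

For $N(\boldsymbol h)\le n$, both $\mathrm{CV}$ and $\mathcal E$ change by at most $C\{1+N(\boldsymbol h)\}n^{-1}\log n$. Since $n^{-1}\log n=o(\lambda_n^*)$, the proof of Theorem 1 absorbs this change.

For Theorem 2, enlarge $\mathcal A$ by inactive variables until $s>1/a$. Assumption (A2) remains true, and $\boldsymbol h^\dagger$ then lies in the restricted set for large $n$. The two criteria differ by $o(1)$ whenever $N(\boldsymbol h)=O(1/\lambda_n^*)$. This applies to $\boldsymbol h^\dagger$ and gives (i) and (ii). It also applies to $\hat{\boldsymbol h}$ unless $N(\hat{\boldsymbol h})\ge1/\lambda_n^*$, which gives (iii). ∎
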